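# Small-memory filtering in persistent Dynamic Bayesian Networks: a unique-path dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *persistent* Dynamic Bayesian Network, every hidden variable is binary and can switch on but never off. Šingliar and Dash gave exact smoothing algorithms for persistent chains, trees and polytrees, and left filtering open. We study filtering when the probability tables may change in every slice and can be read only once. We show that the memory needed is governed by whether two nodes of the prototype network are joined by more than one directed path.

Suppose that no two are. We give a deterministic filter whose memory is polynomial in the size of one slice's tables, $1/\varepsilon$ and $\log M$, where $M$ is the number of slices. With probability $1-\varepsilon$ over observations drawn from the model, it is within total variation $\varepsilon$ of the exact belief state in all slices simultaneously. The sensors are arbitrary, and so are the switching probabilities, provided that these do not depend on the observations. On polytrees, the time per slice is polynomial in the same quantities.

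Conversely, every other prototype can be extended by $O(\log M)$ pendant nodes to one on which every filter needs $\Omega(M)$ bits. One extra arc on a polytree is enough. So is one non-persistent hidden node, or a demand for accuracy on all evidence sequences.

## 1 Introduction

A worn bearing stays worn, and a contaminated well stays contaminated. Systems that accumulate such faults are usually watched continuously, while their loads change and their sensors come and go. The monitor should know, at every moment, the posterior distribution of the current faults. It should not have to keep the whole record in order to do so.

Šingliar and Dash [1] modeled these systems as persistent Dynamic Bayesian Networks (DBNs). They replaced the history of each variable by its *changepoint* and obtained efficient exact smoothing for chains, trees and polytrees, allowing non-stationary tables as well. A changepoint has as many values as there are slices, so the cost of one query grows with the record. For online use they proposed a fixed window, which can forget a fault, and they conjectured that persistence could be exploited for filtering too.

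In this paper we give a filter for persistent polytrees, and more generally for all prototypes with unique directed paths. Its memory is polylogarithmic in the length of the record. Its guarantee is for observations drawn from the model, with switching probabilities that do not react to those observations. The guarantee holds in all slices at once, and therefore also at the moment of a fault or an alarm. We then show that, when tables can change over time, the unique-path condition is exactly the right one for graph classes closed under attaching pendant nodes.

The filter groups the past into a few intervals of time. Simply rounding changepoints to those intervals is dangerous: the intervals must be chosen from the data, and the data could then amplify the rounding errors. We instead propagate *bounds* on the changepoints and discard every history whose present state the bounds fail to determine. The result underestimates the unnormalized posterior for any choice of intervals. It remains to show that the true history is rarely discarded, and this is where unique paths are needed.

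The guarantees for Boyen-Koller filtering [2], decayed MCMC [3] and block particle filters [4] assume that the process forgets its past, which a persistent process need not do. Sharan et al. [5] need no such assumption, but they predict observations, on average over time. For networks of a priori independent changepoints, Amini and Nguyen [6] give exact message passing at a cost per slice linear in elapsed time, along with a constant-cost approximation. Their analysis concerns asymptotic detection delay. Pruning and merging of changepoint hypotheses are well developed for a single stream [7, 8]. We know of no earlier small-memory filter for persistent networks with changing tables and arbitrary sensors, and of no earlier characterization of the prototypes that admit one.

We borrow three devices. Propagating an "unknown" value comes from ternary circuit simulation [9] and bounding chains [10]. Coarsening the past on a dyadic scale follows exponential histograms [11]. Our sensor rule combines CUSUM [12] with level-triggered sampling [13].

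Section 2 states the results. Section 3 bounds the changepoints, and Section 4 builds the filter. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Notation and main results

The *prototype* is a directed acyclic graph with $N$ nodes and in-degree at most $d\ge1$. Each node is either *hidden* or a *sensor*, and sensors are leaves. As in [1], upper indices denote slices $1,\dots,M$ and lower indices denote nodes.

A hidden node $v$ starts at $X_v^0=0$. While it is off, it *fires* in slice $t$ with probability $h_v^t(z)$, where $z=X^t_{Pa(v)}$ is the configuration of its parents in that slice. It then stays on. Its changepoint $\tau_v$ is the slice in which it fires, or $\infty$. The *hazards* $h_v^t$ form an arbitrary sequence, fixed in advance but not known to the filter. By conditioning, this covers hazards driven by observed external inputs.

A sensor $o$ emits a reading $O_o^t$ from a finite alphabet with probabilities $f_o^t(\cdot\mid X^t_{Pa(o)})$. The readings of one slice are independent given the hidden trajectory and the earlier readings. The tables $f_o^t$ are arbitrary and may depend on earlier readings. In particular, a sensor may be noiseless or *silent* (constant).

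A *filter* knows the prototype and $M$. It can consult the tables and readings of slice $t$ during that slice only. Table entries are $q$-bit binary fractions.

The prototype is a *multitree* if there is at most one directed path between any two nodes, sensors included. Every polytree is a multitree. So is every two-layer network of faults and sensors, whatever its treewidth.

**Theorem 1.** *For every multitree prototype and $0<\varepsilon<1$, there is a deterministic filter that maintains distributions $Q^t$ such that, for readings drawn from the model,*

$$P\Big(\big\|Q^t-P(X^t\in\cdot\mid O^{1:t})\big\|_{TV}\le\varepsilon\ \text{ for all }t\le M\Big)\ge1-\varepsilon .$$

*Its memory in bits and its update time per slice are polynomial in $N,2^d,q,1/\varepsilon$ and $\log M$. The $Q^t$-probability of any assignment to a set of hidden nodes can be evaluated in polynomial memory. It can be evaluated in polynomial time if the prototype is a polytree or its moral graph has bounded treewidth.*

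To *attach a pendant node* is to add a new node joined to the graph by a single arc.

**Theorem 2.** *Let $H$ be any prototype that is not a multitree, and let $k\ge1$. Attaching at most $3k+1$ pendant nodes in succession gives a prototype, of in-degree at most one more than that of $H$, with the following property for $M=2^{k+1}+1$. Suppose that a filter, possibly randomized, estimates each posterior marginal in slice $M$ with expected error at most $1/4$, for all time-varying tables. Then it uses at least $2^k/6$ bits of memory. This holds already for $q=O(1)$.*

With $\varepsilon=1/8$, the guarantee of Theorem 1 implies expected error at most $1/4$. The two theorems therefore give a dichotomy.

**Corollary 3.** *A class of prototypes closed under attaching pendant nodes has filters with the accuracy and memory of Theorem 1 if and only if all its members are multitrees.*

Sections 3 and 4 assume a multitree. Count a node among its own ancestors, and let $n_v$ be the number of ancestors of $v$. Two distinct parents of a node have disjoint sets of ancestors, since a common ancestor would give two paths to that node. Hence their changepoints are independent, and

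$$n_v=1+\sum_{p\in Pa(v)}n_p\le N. \tag{1}$$

We use Ville's inequality twice: a nonnegative supermartingale with initial mean $\mu$ ever exceeds $\lambda$ with probability at most $\mu/\lambda$.

## 3 Bounding the changepoints

This section ignores the sensors. Generate the hidden process from independent uniform variables $U_v^t\in[0,1)$. Say that a parent configuration $z$ *rings* for $v$ in slice $t$ if $U_v^t<h_v^t(z)$. Then $\tau_v$ is the first slice in which the true configuration rings.

### 3.1 Three-valued runs

A *grid* is a finite set of slices. It cuts the time up to its last point into *cells* $(g,g']$, where $g<g'$ are consecutive grid points or $g=0$. A cell is *long* if it has more than one slice.

The *run* on a grid uses the same variables $U$. It gives each hidden node a *state* $S_v^t\in\{0,?,1\}$ in each slice, and a *label* in $\{0,?,1\}$ in each cell. Nodes are processed in topological order. A parent configuration is *compatible* in a slice if it agrees with all parent labels, other than $?$, in the cell containing that slice.

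Let $a_v$ be the first slice in which some compatible configuration rings. Let $b_v$ be the first slice in which all of them ring. A time that does not occur by the end of the grid is taken to be $\infty$. Put

$$S_v^t=\begin{cases}0& t<a_v,\\ ?& a_v\le t<b_v,\\ 1& t\ge b_v.\end{cases}$$

The label of $v$ in $(g,g']$ is $S_v^{g'}$ if the cell is a single slice or if $S_v^g=S_v^{g'}$. Otherwise it is $?$.

By topological induction, the true configuration is always compatible, so $a_v\le\tau_v\le b_v$. Consequently, **a state or label other than $?$ equals the true value.** As time passes, labels move monotonically along $0,?,1$. So the slices in which $v$ is labeled $?$ form an interval

$$J_v=[\alpha_v,\beta_v),\qquad \alpha_v\le\tau_v\le\beta_v,$$

where $\alpha_v$ is the first slice with label other than $0$ and $\beta_v$ is the first with label $1$. If no cell is long, the run equals the true process.

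An *overlap* is a cell in which two parents of the same hidden node are both labeled $?$. A run is *clean* if it has no overlap and no state is $?$ in its last slice.

### 3.2 The error on one grid

The interval $J_v$ can be very wide, because a delay of one slice may make a child miss its last chance to fire for a long time. What stays small is the probability that $J_v$ covers a given slice.

**Lemma 4.** *If $P(\tau_v\in C)\le\kappa$ for every hidden node $v$ and every long cell $C$, then the run is clean with probability at least $1-4dN^2\kappa$.*

*Proof.* Fix a hidden node $v$ and index its parents by $i$. Let $z^t$ be their true configuration. Let $z^t[i{\leftarrow}x]$ be that configuration with parent $i$ set to $x$. Define

- $\sigma_i$, the first slice $t$ in which $z^t[i{\leftarrow}0]$ rings;
- $\theta_i(s)$, the last slice $t\le s$ in which $z^t[i{\leftarrow}1]$ rings, or $0$ if there is none;
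- the test set $\Theta_i$, consisting of $\sigma_i$ together with $\alpha_j$ and $\theta_i(\alpha_j-1)$ for all other parents $j$ with $\alpha_j<\infty$.

These depend only on the uniforms of $v$ and of the ancestors of the other parents. They are therefore **independent of the uniforms of the ancestors of $i$**. Also $|\Theta_i|\le2d-1$.

Say that $v$ *fails* if $\Theta_i$ meets $J_i$ for some parent $i$. Say that $v$ is *safe* if none of its ancestors fails. If $v$ does not fail, the intervals of its parents are disjoint, because two intersecting intervals both contain the later of their left endpoints.

*Step 1: uncertainty traces back to one parent.* Suppose that $v$ does not fail and $a_v\le s<b_v$. We claim that some parent $i$ satisfies

$$\theta_i(s)\in J_i,\qquad\text{and}\qquad \theta_i(s)<\tau_i\iff s<\tau_v. \tag{2}$$

In slice $a=a_v$, some but not all compatible configurations ring. So exactly one parent $i$ is labeled $?$ there. The configuration $z^t[i{\leftarrow}0]$ is compatible for all $t\le a$, which gives $\sigma_i\ge a$. Since $a\in J_i$ and $\sigma_i\notin J_i$, we get

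$$\sigma_i\ge\beta_i>a. \tag{3}$$

Hence the configuration that rings in slice $a$ is $z^a[i{\leftarrow}1]$.

Let $s'$ be the minimum of $s$ and of the numbers $\alpha_j-1$, over other parents $j$ with $\alpha_j>a$. No parent other than $i$ is labeled $?$ during $[a,s']$, and $\theta=\theta_i(s')$ lies in $[a,s']$. If $\theta\ge\beta_i$, then $z^\theta[i{\leftarrow}1]$ is the only compatible configuration in slice $\theta$, and it rings. That would give $b_v\le s$, a contradiction. Thus $\theta\in J_i$. As $v$ does not fail, $s'$ is not of the form $\alpha_j-1$. So $s'=s$, which proves the first half of (2).

If $\tau_i\le\theta$, the true configuration rings in slice $\theta$, so $\tau_v\le s$. Conversely, suppose that $\tau_v\le s$. If $\tau_v<\tau_i$, then $\tau_v=\sigma_i\ge\beta_i\ge\tau_i$ by (3), which is absurd. So parent $i$ is on in slice $\tau_v$, and therefore $\theta\ge\tau_v\ge\tau_i$. This proves (2).

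*Step 2: errors add along paths.* Define

$$e_v^-=\max_sP(v\text{ safe},\ \alpha_v\le s<\tau_v),\qquad e_v^+=\max_sP(v\text{ safe},\ \tau_v\le s<\beta_v).$$

The parents of a safe node are safe. Conditioning on $\theta_i(s)$ and using (2) and independence, we obtain

$$P(v\text{ safe},\ a_v\le s<\tau_v)\le\sum_ie_i^-,\qquad P(v\text{ safe},\ \tau_v\le s<b_v)\le\sum_ie_i^+ .$$

If $s$ forms a cell by itself, these are the events that define $e_v^\pm$. If $s$ lies in a long cell $C=(g,g']$, then

- $\alpha_v\le s<\tau_v$ implies that $\tau_v\in C$ or $a_v\le g'<\tau_v$;
- $\tau_v\le s<\beta_v$ implies that $\tau_v\in C$ or $\tau_v\le g<b_v$.

Hence $e_v^\pm\le\kappa+\sum_ie_i^\pm$, and (1) gives $e_v^\pm\le n_v\kappa$. In particular, for every fixed $s$,

$$P(v\text{ safe},\ s\in J_v)\le2n_v\kappa. \tag{4}$$

*Step 3: union bound.* If some node fails, then some node fails while all its parents are safe. By (4) and the independence of the test sets, this has probability at most

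$$\sum_v\sum_{i\in Pa(v)}(2d-1)\,2n_i\kappa\le(4d-2)N^2\kappa.$$

If no node fails, there is no overlap. A state $?$ in the last slice puts that slice in $J_v$, and by (4) this adds at most $2N^2\kappa$. ∎

### 3.3 Grids for all slices at once

We need *masses* $m^t$ that do not depend on the readings and satisfy

$$m^t\ge\sum_vP(\tau_v=t),\qquad\sum_{t\le M}m^t\le3N. \tag{5}$$

Write $m(C)=\sum_{t\in C}m^t$. Because parents are independent, the prior marginals can be computed online by dynamic message passing (compare [14]). Start from $w_v^0(z)=\mathbf 1\{z=0\}$ and process the nodes in topological order:

$$\begin{aligned}
\bar w_v^t(z)&=\sum_{z'\le z}w_v^{t-1}(z')\prod_{p:\,z'_p<z_p}P(\tau_p=t), & w_v^t(z)&=\bar w_v^t(z)\,(1-h_v^t(z)),\\
P(\tau_v=t)&=\sum_z\bar w_v^t(z)\,h_v^t(z)\prod_{p:\,z_p=0}P(\tau_p>t), & P(\tau_v>t)&=\sum_zw_v^t(z)\prod_{p:\,z_p=0}P(\tau_p>t).
\end{aligned}\tag{6}$$

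Here $w_v^t(z)$ sums, over the changepoints of the parents that are on in $z$, their prior probability times the probability that $v$ survives through slice $t$. To obtain (5), take an upper estimate of $\sum_vP(\tau_v=t)$ that is within a factor 2, and round it up to a multiple of $1/M$.

Put $L=\lfloor\log_2M\rfloor+1$ and $\delta=\varepsilon^2/(72dN^3L)$. A *block* is an interval $(j2^k,(j+1)2^k]$ contained in $(0,M]$. We give each block $I$ a set $G(I)\subseteq I$ of grid points that includes its right endpoint. For a single slice, $G(I)=I$. For a longer block, start from the points of its two halves. Then merge adjacent cells, in a fixed order, for as long as some adjacent pair has total mass at most $\delta\,m(I)$.

By induction, every long cell of $I$ has mass at most $\delta\,m(I)$. Adjacent cells have total mass greater than $\delta\,m(I)$, so $|G(I)|\le2/\delta+1$.

The binary expansion of $s$ splits $(0,s]$ into at most $L$ blocks. Let $G(s)$ be the union of their points. Merging only removes points, so

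$$s\in G(s),\qquad G(s)\subseteq G(s-1)\cup\{s\},\qquad|G(s)|\le L(2/\delta+1). \tag{7}$$

The set $G(s)$ can be maintained online from the masses of its cells.

**Lemma 5.** *With probability at least $1-\varepsilon^2/6$, the following holds for all $s\le M$ and all grids $\Gamma\supseteq G(s)$ simultaneously: the run on $\Gamma$ has $S^s=X^s$ and has no overlap in $(0,s]$.*

*Proof.* The *test grid* of a block $I=(l,r]$ consists of all slices up to $l$, followed by $G(I)$. By Lemma 4, its run fails to be clean with probability at most $4dN^2\delta\,m(I)$. There are $L$ block lengths, and the blocks of each length have total mass at most $3N$. So all test runs are clean except with probability $12dN^3L\delta=\varepsilon^2/6$.

Assume that they are. Go through the blocks $I=(l,r]$ of $(0,s]$ in order, supposing inductively that the run on $\Gamma$ has $S^l=X^l$. The test run of $I$ also has $S^l=X^l$, and $\Gamma$ refines the test grid within $I$.

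Now induct over the nodes in topological order. Within $I$, the compatible sets of the run on $\Gamma$ are subsets of those of the test run. Hence each state or label that is $0$ or $1$ in the test run has the same value in the run on $\Gamma$. The test run is clean, so the run on $\Gamma$ has no overlap in $I$ and has $S^r=X^r$. ∎

Since the conclusion holds for all such grids at once, the filter is free to choose its grid from the data.

## 4 The filter

The filter keeps a small set $B^t$ of *checkpoints*, with

$$t\in B^t,\qquad B^t\subseteq B^{t-1}\cup\{t\}. \tag{8}$$

The checkpoints cut $(0,t]$ into *epochs*. We choose them so that the hidden states at the checkpoints nearly determine the likelihood of the readings.

### 4.1 Checkpoints for the sensors

Set

$$\rho=\frac{\varepsilon^2}{6Nd},\quad\gamma=\frac{\varepsilon^2}{12Nd},\quad\eta=\frac{\varepsilon}{6Nd},\quad D=1+\ln\frac M\gamma,\quad R=\Big\lceil\frac{108D}{\eta^2}\Big\rceil .$$

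**Eras.** Divide time greedily into *eras*. If adding slice $t$ would bring the mass of the current nonempty era above $\rho$, close that era at $t-1$ and start a new one at $t$. An era of more than one slice has mass at most $\rho$. Two consecutive eras have total mass above $\rho$, so there are at most $6N/\rho+1$ eras. They do not depend on the readings.

**Monitors.** In each era, run one *monitor* for each sensor $o$, each parent $i$ of $o$, and each configuration $z$ of its other parents. The monitor reads the log-likelihood ratios

$$\ell^t=\ln\frac{f_o^t(O_o^t\mid z,\,X_i=1)}{f_o^t(O_o^t\mid z,\,X_i=0)}\in[-\infty,\infty],$$

with $\ell^t=0$ if both probabilities vanish. It uses fixed-point approximations $\hat\ell^t$ with error at most $\eta/(2M)$, keeping infinite values exact. Any sum of these is accurate to within $\eta/2$. The monitor follows three rules.

1. It *records* slice $t$ when the sum of $\hat\ell$ since its last record, or since the start of the era, exceeds $\eta$ in absolute value.
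2. It maintains $c^t=\max(0,c^{t-1}+\hat\ell^t)$, starting from $0$. When $c^t>D$, it records $t$ and halts. It also stops when the era ends.
3. It retains only its last $R+2$ records.

Let $B^t$ consist of $t$, the ends of all closed eras, and the retained records of all monitors, past and present. Then (8) holds.

For a sensor $o$, an epoch $E=(g,g']$ and parent configurations $z\le z'$, define the smallest likelihood consistent with those two endpoints:

$$\Lambda_{o,E}(z,z')=\min_{z\le z^{g+1}\le\dots\le z^{g'}=z'}\ \prod_{s\in E}f_o^s(O_o^s\mid z^s).$$

For a trajectory $x$, put

$$\Lambda^t(x)=\prod_o\prod_{E=(g,g']}\Lambda_{o,E}\big(x^g_{Pa(o)},x^{g'}_{Pa(o)}\big),\qquad\mathcal L^t(x)=\prod_o\prod_{s\le t}f_o^s\big(O_o^s\mid x^s_{Pa(o)}\big).$$

Thus $\mathcal L^t$ is the true likelihood. The function $\Lambda^t$ depends only on the checkpoint values of $x$, and $\Lambda^t\le\mathcal L^t$.

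**Lemma 6.** *With probability at least $1-\varepsilon^2/3$, we have $\Lambda^t(X)\ge e^{-\varepsilon/2}\mathcal L^t(X)$ for all $t\le M$.*

*Proof.* The parents of a sensor are independent. So the probability that two of them fire in the same era of more than one slice is at most

$$\sum_i\sum_{E:\,|E|>1}P(\tau_i\in E)\,m(E)\le d\rho .$$

Summing over sensors gives at most $\varepsilon^2/6$. Condition on a hidden trajectory for which this never happens.

The factor $\Lambda_{o,E}$ is exact if $E$ is a single slice or if no parent of $o$ fires in $E$. It remains to consider a parent $i$ that fires at $\tau$ in a longer era, during which the other parents stay in a configuration $z$. There are at most $Nd$ such pairs $(o,i)$. Fix one, and consider the monitor for $(o,i,z)$ in that era. Given all earlier readings, $e^{\ell^t}$ has mean at most 1 for $t<\tau$, and $e^{-\ell^t}$ has mean at most 1 for $t\ge\tau$.

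*The monitor rarely halts before $\tau$.* Halting then requires $\ell^s+\dots+\ell^t>D-1$ for some $s\le t<\tau$. By Ville's inequality for each starting slice $s$, this has probability at most $Me^{1-D}=\gamma$.

*The monitor rarely makes many records after $\tau$.* Let $r^+$ be its first record at or after $\tau$. From $r^+$ onward, consider the successive stretches defined by rule 1, ignoring rule 2. A stretch is *complete* if rule 1 ends it within the era. Otherwise stop it at the end of the era.

Let $Z$ be the sum of $\ell$ over a stretch, and let $u=e^{-Z/2}$. Optional stopping gives $\mathbb E[u^2]\le1$, conditionally on the past. On a complete stretch $|Z|>\eta/2$, so $|u-1|\ge1-e^{-\eta/4}\ge\eta/6$. Since $2u=u^2+1-(u-1)^2$,

$$\mathbb E\big[u\,\mathbf 1\{\text{complete}\}\mid\text{past}\big]\le1-\eta^2/72 .$$

If more than $R$ records follow $r^+$, then $R$ stretches are completed without halting. Their sums then total at most $D+1$. By Markov's inequality for the product of their $u$'s, this has probability at most

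$$e^{(D+1)/2}(1-\eta^2/72)^R\le e^{1/2-D}\le\gamma .$$

*Conclusion.* Suppose that neither event occurs. Let $r^-$ be the last record before $\tau$, or the left boundary of the era if there is none. Then $r^-$ is never dropped, and neither is $r^+$ once it exists. At any time $t\ge\tau$, the epoch $(g,g']$ containing $\tau$ therefore has $g\ge r^-$, and there is no record in $(r^-,g')$.

Hence the partial sums $V^s=\ell^{r^-+1}+\dots+\ell^s$ satisfy $|V^s|\le3\eta/2$ for $r^-\le s<g'$. Moving the changepoint from $\tau$ to any $j\in(g,g']$ multiplies the likelihood by

$$\exp(V^{\tau-1}-V^{j-1})\ge e^{-3\eta}.$$

Over all pairs $(o,i)$, the loss is at most a factor $e^{-3\eta Nd}=e^{-\varepsilon/2}$. The additional failure probability is at most $2Nd\gamma=\varepsilon^2/6$. ∎

### 4.2 The summary and its recurrences

At time $t$, the filter uses the grid

$$\Gamma^t=\bigcup_{s\in B^t}G(s).$$

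It stores a copy of $G(s)$ for each checkpoint $s$. By (7) and (8), $\Gamma^t\subseteq\Gamma^{t-1}\cup\{t\}$, so a deleted point is never needed again. Multiplying the bounds on eras, monitors, records and $|G(s)|$ gives

$$|\Gamma^t|\le K=O\big(2^dd^5N^8\varepsilon^{-6}\log^3(MN/\varepsilon)\big). \tag{9}$$

For each hidden node $v$, each cell $C$ and each vector $\zeta$ of parent labels, the filter stores the transition matrix of $S_v$ across $C$. With states ordered as $0,?,1$, this is

$$\mathsf T_{v,C,\zeta}=\prod_{s\in C}\begin{pmatrix}1-\overline h^s&\overline h^s-\underline h^s&\underline h^s\\0&1-\underline h^s&\underline h^s\\0&0&1\end{pmatrix},$$

where $\underline h^s$ and $\overline h^s$ are the least and greatest values of $h_v^s$ over configurations compatible with $\zeta$. The filter also stores $\Lambda_{o,E}$ for each sensor and epoch.

A new slice appends a one-slice cell and a one-slice epoch. Deleting a grid point multiplies the two adjacent matrices, for each $v$ and $\zeta$. Deleting a checkpoint merges two epochs by

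$$\Lambda_{o,E\cup E'}(z,z'')=\min_{z\le z'\le z''}\Lambda_{o,E}(z,z')\,\Lambda_{o,E'}(z',z'').$$

These updates are exact, so the summary does not depend on the order of past deletions.

Call a run on $\Gamma^t$ *accepted* if it has no overlap and no state is $?$ at any checkpoint. Hold the readings, and hence $\Gamma^t$, fixed. Define

$$W^t(x)=\mathbb E_U\big[\mathbf 1\{\text{accepted}\}\,\mathbf 1\{S^t=x\}\,\Lambda^t(S)\big]. \tag{10}$$

The filter's belief is $Q^t=W^t/\sum_xW^t(x)$, chosen arbitrarily if the denominator is zero. The expectation is computed from the stored tables (Section 4.4), and nothing is sampled.

### 4.3 Accuracy

The exact unnormalized filter is

$$F^t(x)=\mathbb E_U\big[\mathbf 1\{X^t=x\}\,\mathcal L^t(X)\big].$$

An accepted run agrees with $X$ at every checkpoint. Therefore

$$0\le W^t(x)\le F^t(x)\quad\text{for all }x, \tag{11}$$

whatever the readings and the grid.

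Let $\mathcal G$ be the event on which the conclusions of Lemmas 5 and 6 both hold, so that $P(\mathcal G^c)\le\varepsilon^2/2$. Let $\mathcal G^t$ be the event that the run on $\Gamma^t$ is accepted and $\Lambda^t(X)\ge e^{-\varepsilon/2}\mathcal L^t(X)$. This event is determined by $U$ and $O^{1:t}$. It contains $\mathcal G$, because $\Gamma^t\supseteq G(s)$ for every checkpoint $s$, including $s=t$.

Restrict the expectation in (10) to $\mathcal G^t$ and apply Bayes' rule:

$$\frac{\sum_xW^t(x)}{\sum_xF^t(x)}\ge e^{-\varepsilon/2}\,P(\mathcal G^t\mid O^{1:t})\ge e^{-\varepsilon/2}\,P(\mathcal G\mid O^{1:t}). \tag{12}$$

The process $P(\mathcal G^c\mid O^{1:t})$ is a nonnegative martingale with mean at most $\varepsilon^2/2$. By Ville's inequality, with probability at least $1-\varepsilon$ it never exceeds $\varepsilon/2$. In that case the ratio in (12) is at least $1-\varepsilon$ for every $t$.

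By (11), both $Q^t$ and the exact posterior dominate the measure $W^t/\sum_xF^t(x)$. This measure has mass at least $1-\varepsilon$, so their total variation distance is at most $\varepsilon$.

### 4.4 Cost

**Updates.** The summary consists of $O(NK3^d)$ numbers, together with the grids, the monitors and the quantities in (6). Each slice takes a number of operations polynomial in $N$, $K$ and $3^d$.

**Queries.** Let $\xi_v$ be the sequence of states of $v$ at the grid points. It is monotone, so it has at most $(K+1)^2$ possible values, and it determines the labels of $v$. The variables $\xi_v$ form a Bayesian network on the hidden part of the prototype, with

$$P(\xi_v\mid\xi_{Pa(v)})=\prod_{C=(g,g']}\mathsf T_{v,C,\zeta(C)}(S_v^g,S_v^{g'}),$$

where $\zeta(C)$ lists the parents' labels in $C$. Acceptance, $\Lambda^t$ and the queried assignment are all products of factors on single nodes or on the parents of one node. A query is therefore a sum-product computation on the moral graph. Enumeration performs it in polynomial memory. A junction tree performs it with $\mathrm{poly}(N)K^{O(w)}$ operations if the treewidth is $w$.

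**Polytrees.** Here we use belief propagation, and compute each message in time polynomial in $K$ and $3^d$. Fix the value of the variable that receives the message.

For the family of a hidden node $v$, sweep through the cells. Remember the current states of the family and, for each member in state $?$, the cell in which it left $0$. Multiply in a member's incoming message when it reaches $1$, or at the end if it is still $0$. Overlaps are rejected, so at most one parent is in state $?$ at any grid point, besides possibly $v$ itself. The sweep thus carries at most $3^{d+1}K^2$ partial sums.

The factor of a sensor depends only on the epoch in which each parent reaches $1$. Aggregate the incoming messages by epoch, and sweep through the epochs with $2^d$ partial sums.

**Precision.** The masses and the monitors already allow for rounding. The quantities in (6), the stored tables and the unnormalized answers to queries are obtained from exact nonnegative inputs by addition, multiplication and minimum. In floating point, the bounds on logarithmic error add under multiplication and take their maximum under the other two operations. Each operation contributes one further rounding.

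Every monomial uses each node and slice at most once. The accumulated number of roundings is therefore polynomial in $M,N,K$ and $3^d$, plus at most $(K+1)^{2N}$ for enumeration. Mantissas of length polynomial in $N$, $\log M$ and $\log(1/\varepsilon)$ give every weight to relative accuracy $\varepsilon$. Exponents need $O(\log(qNM))$ bits. Running the construction with $\varepsilon/4$ absorbs this error, which completes the proof of Theorem 1. ∎

## 5 Limits on further generalization

All our lower bounds use the standard argument for the indexing problem [15]. Let $A$ be a uniform string of $n$ bits, and let $j$ be an independent uniform index. Suppose that a memory state $Y$ is computed from $A$ and an independent random tape $\omega$. Suppose also that $A_j$ can be guessed from $(Y,\omega,j)$ with error probability at most $1/4$. By independence of the bits, Fano's inequality and concavity of the binary entropy $H_2$, the number of bits in $Y$ is at least

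$$I(A;Y\mid\omega)\ge\sum_iI(A_i;Y\mid\omega)\ge n\big(1-H_2(1/4)\big)>n/6. \tag{13}$$

### 5.1 A polytree that selects a slice

Let $M=2^{k+1}+1$. Take roots $u_1,\dots,u_k$, each of which fires with probability $1/2$ in slice 1 and never later. Their values are the binary digits, most significant first, of a uniform address $u\in\{0,\dots,2^k-1\}$.

Add a chain $c_1\to\dots\to c_k$ and arcs $u_i\to c_i$. For $0\le j<2^k$, node $c_i$ fires in slice $2j+1$ exactly when the $i$th digit of $j$ equals $u_i$ and, if $i>1$, node $c_{i-1}$ is on. It fires in no other slice. By induction, $c_i$ fires at the $j$ with digits $u_1\cdots u_i0\cdots0$. Thus

$$\tau_{c_k}=2u+1 .$$

Finally, give each $u_i$ a sensor that is silent until slice $M$ and then reveals $u_i$. The result is a polytree with $3k$ nodes and in-degree at most 2.

### 5.2 Two directed paths

*Proof of Theorem 2.* Since $H$ is not a multitree, it contains two directed paths from a node $c$ to a node $e$ that share no interior node. At least one of them has an interior node. Call that path *slow* and the other *fast*.

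Attach the polytree of Section 5.1 by an arc $c_k\to c$. This can be done one pendant node at a time. Choose the tables as follows.

- Node $c$ fires as soon as $c_k$ is on.
- Each interior node of the fast path fires as soon as its predecessor is on.
- Each interior node of the slow path fires when its predecessor is on and the slice is even.
- Hidden nodes of $H$ off the two paths never fire, and sensors of $H$ other than $e$ are silent.

The fast parent of $e$ is now on, while its slow parent is off, in exactly one slice, namely $2u+1$. Call this parent configuration the *pulse*.

*Suppose that $e$ is hidden.* Choose a uniform string $A$ of $2^k$ bits. In slice $2j+1<M$, give $e$ hazard $A_j$ under the pulse. In all other cases give it hazard $0$. Then $X_e^M=A_u$.

*Suppose that $e$ is a sensor.* Attach one more fair root $u_0$ as a parent of $e$. In slice $2j+1<M$, let $e$ report $u_0$ under the pulse and a fresh fair bit otherwise. Let it be silent in the remaining slices. Write $A_j$ for its reading in slice $2j+1$. The string $A$ is uniform and independent of $u$, and $u_0=A_u$. In this case the tables are fixed and may even be known in advance.

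In either case, the memory after slice $M-1$ depends only on $A$ and the filter's random tape. The last slice supplies only $u$. The exact posterior of the target node, $e$ or $u_0$, is then concentrated on $A_u$. A bit drawn from the filter's reported marginal equals $A_u$ with probability at least $3/4$. Now (13) gives the bound $2^k/6$. ∎

Taking $H$ to be the triangle with arcs $c\to e$ and $c\to c'\to e$ shows that a polytree with one additional arc can require $\Omega(M)$ bits.

### 5.3 Non-persistent nodes and worst-case evidence

Šingliar and Dash extend their smoother to isolated non-persistent nodes, and their smoother is exact on all evidence. With time-varying tables, neither feature can be carried over to a small-memory filter.

**Proposition 7.** *There are polytrees with $O(\log M)$ nodes and in-degree at most 2 on which $\Omega(M)$ bits are necessary, for time-varying tables, in each of the following settings.*

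1. *One hidden binary node is not persistent, and the final marginals must have expected error at most $1/4$.*
2. *All hidden nodes are persistent, and the final marginals must have error at most $1/8$ on every evidence sequence of positive probability.*

*Proof.* In both cases, add a hidden child $e$ of $c_k$ to the polytree of Section 5.1.

For the first setting, let $A$ have $2^k$ bits and put $A_{2^k}=0$. Start $e$ at $0$. In slice $2j+1<M$, flip it exactly when $c_k$ is on and $A_j\ne A_{j+1}$. Its final value is

$$\bigoplus_{j\ge u}(A_j\oplus A_{j+1})=A_u,$$

and (13) applies as before.

For the second setting, let $k\ge2$ and let $A$ have $2^{k-1}$ bits. Define $\phi(2i+x)=\mathbf 1\{x=A_i\}$ for $x\in\{0,1\}$. In slice $2j+1$, for $0\le j<2^k-1$, let the persistent node $e$ survive with probability $s_1(j)$ if $c_k$ is on and $s_0(j)$ if it is off. Choose these numbers from $\{1,1/16\}$ so that

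$$s_0(j)/s_1(j)=16^{\phi(j+1)-\phi(j)}.$$

In all other slices its hazard is $0$. Then

$$P(X_e^M=0\mid u)=\prod_{j<u}s_0(j)\prod_{j\ge u}s_1(j)\ \propto\ 16^{\phi(u)}.$$

Silence the sensor of $u_k$, and add a sensor that reveals $e$ in slice $M$ only. For any $i$, the evidence that $e$ is off and that $u_1\cdots u_{k-1}$ are the digits of $i$ has positive probability. Given this evidence, $u_k=A_i$ with probability $16/17$. A bit drawn from the reported marginal of $u_k$ differs from $A_i$ with probability at most $1/17+1/8<1/4$. So (13) applies with $n=2^{k-1}$. ∎

The second setting includes exact filtering.

## 6 Conclusions and future work

Persistence can take the place of mixing in a guarantee for filtering. When directed paths are unique, a child cannot compare two copies of the same event, and uncertainty about a changepoint grows only additively through the network. For readings drawn from the model and hazards that do not react to them, a summary of polylogarithmic size then tracks the belief state in every slice. A second path lets the network single out one slice and store what happened in it, after which the filter may have to remember almost everything.

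The polynomial in (9) has high degree, and we have made no experiments. The lower estimate (11) is valid for every grid, however, so an implementation could use much coarser grids and select them by the weight they retain.

Our lower bounds use time-varying tables, and they concern classes closed under attaching pendant nodes. They do not determine the memory needed for each individual prototype or for stationary tables. It is also open whether Theorem 1 survives feedback, in which an operator changes the hazards in response to the readings. Feedback would break the independence used in Lemma 4.
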